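# An Elementary Analysis of the Univariate Marginal Distribution Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Univariate Marginal Distribution Algorithm (UMDA) repeatedly samples $\lambda$ bitstrings from a product distribution and refits the distribution to the best $\mu$ of them. Dang, Lehre and Nguyen bounded its expected optimisation time on OneMax by $O(\lambda n)$ for small $\mu$ and by $O(\lambda\sqrt n)$ for large $\mu$, and on LeadingOnes and BinVal by $O(n\lambda\log\lambda+n^2)$. Their proofs rest on the level-based theorem, Feige's inequality, several results on Poisson-Binomial distributions, and a negative drift analysis by Witt.

We give short, self-contained proofs of all three bounds. Besides the inequalities of Markov and Hölder, they use only a Chernoff bound and Hoeffding's lemma. The results on OneMax also become slightly stronger. For any constant $\delta>0$ and all $\lambda\ge(1+\delta)13e\mu$, the bound $O(\lambda n)$ holds for every $\mu\ge c\ln n$, with no upper limit on $\mu$, and the bound $O(\lambda\sqrt n)$ holds for every $\mu\ge c\sqrt n\ln n$.

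## 1 Introduction

An Estimation of Distribution Algorithm (EDA) carries a probabilistic model of good solutions from one generation to the next. In the UMDA of Mühlenbein and Paaß [18], the model has one probability, called a *marginal*, for each bit position. The algorithm is easy to state, but selection couples the marginals, and a marginal can cross its whole range in one generation.

Rigorous runtime analysis of EDAs began with Droste's study of the compact Genetic Algorithm [10]. For the UMDA on OneMax, Dang and Lehre [4] obtained the bound $O(n\lambda\log\lambda)$ from the level-based theorem [3] and Feige's inequality [11]. Lehre and Nguyen [16] removed the logarithm for small $\mu$. Dang, Lehre and Nguyen [5] combined and extended these works, with the results shown in Table 1. Independently, Witt [20] proved the two OneMax bounds for $\lambda=(1+\Theta(1))\mu$ by a detailed drift analysis of the marginals. For such ratios, Krejca and Witt [15] gave the lower bound $\Omega(\mu\sqrt n+n\log n)$.

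The OneMax proofs in [5] need much more than the two tools of [4]. For small $\mu$, they distinguish four cases and use the anti-concentration bound of Baillon et al. [1] and the median theorem of Jogdeo and Samuels [14]. For large $\mu$, they add recursively defined levels, a majorisation argument, a tail bound of Wu et al. [21], and Witt's result that the marginals stay above $1/4$.

Some of these tools have since become more accessible. Doerr and Kötzing [7] derived a sharper level-based theorem from their multiplicative up-drift theorems. Doerr and Zheng [9] gave general bounds on genetic drift. Feige's inequality now has a short proof, presented by Milojević and Sudakov [17]. For LeadingOnes, Doerr and Krejca [8] found an elementary proof of a stronger bound, but only for $\mu=\Omega(n\log n)$.

**Table 1.** Expected optimisation time of the UMDA. Here $\delta>0$ is any constant, and $a,c$ are sufficiently large constants.

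| Problem | Runtime | Constraints in [5] | Constraints here |
|---|---|---|---|
| LeadingOnes, BinVal | $O(n\lambda\log\lambda+n^2)$ | $\mu\ge c\ln n$, $\lambda\ge(1+\delta)e\mu$ (Thm. 7) | the same (Thm. 4) |
| OneMax | $O(\lambda n)$ | $c\ln n\le\mu\le\sqrt{n/(1+\delta)}$, $\lambda\ge(1+\delta)13e\mu$ (Thm. 8) | $\mu\ge c\ln n$, $\lambda\ge(1+\delta)13e\mu$ (Thm. 5) |
| OneMax | $O(\lambda\sqrt n)$ | $\mu\ge c\sqrt n\ln n$, $\lambda\ge a\mu$ (Thm. 9) | $\mu\ge c\sqrt n\ln n$, $\lambda\ge(1+\delta)13e\mu$ (Thm. 6) |

We prove all three theorems of [5] without using any of the results above. The simplification comes from three observations.

1. Once the marginals at the upper border are rounded to one, the chance of progress on OneMax can be bounded from the mean and variance of the fitness alone. One moment calculation gives every such bound that is needed. It remains useful when the variance is tiny, so the four cases and the upper limit on $\mu$ both disappear.
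2. For constant $\delta$, an improvement has a constant probability of spreading geometrically, without a single setback, until it fills the parent population. A Chernoff bound therefore replaces the level-based theorem.
3. For large $\mu$, no levels are needed. With high probability, the square root of the distance to the optimum falls by a constant in every generation. A short exchange argument shows that selection never works against a marginal.

*Relation to earlier ideas:* Advancing level by level, and conditioning on ones at the upper border, are taken from [4, 5]. Lemma 2 is essentially the level-based theorem for constant $\delta$. Its proof follows the picture of extinction and takeover in [7], and is short because it ignores the dependence on $\delta$. Lemma 3 is an instance of the classical fourth moment method [2, 19], which He, Zhang and Zhang [12] applied to Feige's problem. Lemma 7 is a case of the genetic drift bound in [9], for which we give a direct proof. First excluding genetic drift and then showing progress in each generation is also the plan of [8, 21].

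Section 2 fixes the setting and proves the two general lemmas. Section 3 treats LeadingOnes and BinVal, Section 4 treats OneMax, and Section 5 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Throughout, $\delta>0$ is a constant, and
$$\rho:=(1+\delta)^{1/3},\qquad \alpha:=\tfrac12(1-1/\rho)^2 .$$
Hidden constants depend only on $\delta$. We take $n$ sufficiently large in terms of $\delta$. In particular, $(1-1/n)^n\ge 1/(e\rho)$.

The Chernoff bound [6, Theorem 1.10.5] states that a binomial variable $B$ with mean $\nu$ satisfies
$$\Pr(B\le\nu/\rho)\le e^{-\alpha\nu}.\tag{1}$$
Consequently,
$$\Pr(B<\mu)\le n^{-3}\qquad\text{if }\nu\ge\rho^2\mu\text{ and }\mu\ge(3/\alpha)\ln n.\tag{2}$$
Hoeffding's lemma [13] gives, for $B\sim\mathrm{Bin}(\mu,p)$ and every real $\theta$,
$$\mathbb E\big[e^{\theta(p-B/\mu)}\big]\le e^{\theta^2/(8\mu)}.\tag{3}$$

### 2.1 Three Problems

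**Definition 1.** For $x\in\{0,1\}^n$, let
$$\mathrm{OneMax}(x)=\sum_{i=1}^n x_i,\qquad \mathrm{LeadingOnes}(x)=\sum_{i=1}^n\prod_{k=1}^i x_k,\qquad \mathrm{BinVal}(x)=\sum_{i=1}^n2^{n-i}x_i .$$

Each function has the unique maximiser $1^n$.

### 2.2 Univariate Marginal Distribution Algorithm

A *model* is a vector $p\in[1/n,1-1/n]^n$. To maximise $f$, the UMDA with margins starts from $p_0=(1/2,\dots,1/2)$ and does the following in generation $t=0,1,\dots$

1. Sample $\lambda$ independent *offspring*. In each, bit $i$ is one with probability $p_t(i)$, independently of the other bits.
2. Select the $\mu$ fittest offspring as *parents*, breaking ties at random. Let $X_i$ be the number of parents with a one in position $i$.
3. Set $p_{t+1}(i)=\max\{1/n,\min\{1-1/n,X_i/\mu\}\}$ for all $i\in[n]$.

The *optimisation time* is the number of evaluations until $1^n$ is sampled. Each generation costs $\lambda$ evaluations. For the analysis, we let the algorithm run forever.

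The *rounded model* $r_t$ is obtained from $p_t$ by replacing every entry equal to $1-1/n$ with $1$. Thus $r_t(i)\ge p_t(i)$, and
$$r_{t+1}(i)\ge\max\{X_i/\mu,\,1/n\}.\tag{4}$$
With probability at least $(1-1/n)^n\ge1/(e\rho)$, an offspring has ones in all the rounded positions. Conditional on this event, it is a sample from $r_t$. Hence, given $p_t$, the number of offspring in any set $A\subseteq\{0,1\}^n$ is binomial with mean at least
$$\frac{\lambda}{e\rho}\,\Pr\nolimits_{x\sim r_t}(x\in A).\tag{5}$$

### 2.3 Takeover Lemma

**Lemma 2.** *Let $g\colon\{0,1\}^n\to\{0,\dots,n\}$ take the value $n$ only at $1^n$, and let $g(x)>g(y)$ imply $f(x)>f(y)$. Let $\mu\ge(3/\alpha)\ln n$ and $b_0,\dots,b_{n-1}\ge\mu/(2n)$. Suppose that the following holds for all $0\le j<n$ and $0\le N\le\mu$.*

> **(T)** *If all parents have $g\ge j$ and exactly $N$ of them have $g>j$, then the expected number of offspring with $g>j$ in the next generation is at least $\max\{\rho^2N,\,b_j\}$.*

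*Then, from any initial model, the expected number of generations until $1^n$ is sampled is $O\big(\sum_{j=0}^{n-1}\tau_j\big)$, where $\tau_j:=\ln(2+\mu/b_j)+1/b_j$.*

*Proof.* In each generation, let $J$ be the least value of $g$ among the parents, and let $N<\mu$ be the number of parents with $g>J$. Selection prefers larger values of $g$, so every offspring with $g>J$ is a parent. All estimates below hold conditionally on the past.

**Step 1: $J$ rarely decreases.** If $J=j\ge1$, apply (T) at level $j-1$, which all $\mu$ parents exceed. The expected number of offspring with $g\ge j$ in the next generation is at least $\rho^2\mu$. By (2), $J$ decreases with probability at most $n^{-3}$.

**Step 2: $J$ soon changes.** Start with $J=j<n$ and follow the run until $J$ changes. Call a new generation *good* if it has more than $\nu/\rho$ offspring with $g>j$, where $\nu$ is their expected number given the preceding generation. By (1), it is good with probability at least $1-e^{-\alpha\nu}$. By (T), a good generation that leaves $J$ unchanged replaces $N$ by an integer larger than $\max\{\rho N,b_j/\rho\}$. After $k\ge1$ such generations in a row,
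$$\mu>N\ge\rho^{k-1}\max\{1,\,b_j/\rho\}.\tag{6}$$

Divide the run into *attempts*. An attempt waits for a good generation and then lasts until the next generation that is not good. It also ends if $J$ changes. Since $\nu\ge b_j$, the expected wait is at most $1/(1-e^{-\alpha b_j})\le1+1/(\alpha b_j)$. By (6), the rest of the attempt takes $O(\ln(2+\mu/b_j))$ generations. So each attempt has expected length $O(\tau_j)$.

By (6) and (T), we have $\nu\ge\rho^k$ after $k$ good generations in a row. An attempt therefore ends with a change of $J$ with probability at least
$$q:=\prod_{k\ge1}\big(1-e^{-\alpha\rho^k}\big).$$
This is a positive constant, because $\sum_k e^{-\alpha\rho^k}$ converges. The expected number of attempts is at most $1/q$, so $J$ changes after $O(\tau_j)$ generations in expectation.

**Step 3: summing over the levels.** Until $J$ decreases or reaches $n$, it enters each value at most once. The expected number of generations until then is thus at most some integer $S=O(\sum_j\tau_j)$. The assumption on $b_j$ gives $S=O(n^2)$.

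By Markov's inequality, $J$ decreases or reaches $n$ within $2S$ generations with probability at least $1/2$. By Step 1, a decrease in this period has probability at most $2Sn^{-3}\le1/4$. Hence every block of $2S$ generations samples $1^n$ with probability at least $1/4$, whatever its initial model. The expected number of generations is at most $8S$. ∎

### 2.4 Anti-Concentration Bound

**Lemma 3.** *Let $Y$ be a sum of independent Bernoulli variables, with mean $M$ and variance $v$. Put $\kappa(v):=v/(4+12v)$, which increases with $v$. Then*

- *(a) $\Pr(Y>M)\ge\kappa(v)$;*
- *(b) $\Pr(Y>M-\Delta)\ge\Delta/13$ for all $\Delta\in[0,1]$;*
- *(c) $\Pr(Y>M+\sqrt v/200)\ge1/13$ if $v\ge8$.*

*Proof.* The case $v=0$ is trivial, so let $v>0$. The variable $W:=Y-M$ is a sum of independent centred variables $W_i$ with $|W_i|\le1$. Hence
$$\mathbb E[W^4]\le\sum_i\mathbb E[W_i^4]+3v^2\le v+3v^2 .$$
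Hölder's inequality gives $v^3\le(\mathbb E|W|)^2\,\mathbb E[W^4]$. As $W$ is centred,
$$\mathbb E[W_+]=\tfrac12\mathbb E|W|\ge\sqrt{\kappa(v)\,v}.$$
For every real $u$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E[(W-u)_+]\big)^2\le\Pr(W>u)\cdot\mathbb E\big[(W-u)_+^2\big].\tag{7}$$

If $0\le u\le\sqrt{\kappa(v)v}$, then $W_+-u\le(W-u)_+\le|W|$, and (7) yields
$$\Pr(W>u)\ge\big(\sqrt{\kappa(v)}-u/\sqrt v\big)^2 .$$
Taking $u=0$ proves (a). Taking $u=\sqrt v/200$ proves (c), because $\kappa(8)=0.08$ and $(\sqrt{0.08}-0.005)^2>0.077>1/13$.

For (b), suppose first that $v\ge12\Delta$. By (a), the probability is at least $\kappa(12\Delta)\ge12\Delta/148\ge\Delta/13$. If $v<12\Delta$, then (7) with $u=-\Delta$ shows that it is at least $\Delta^2/(\Delta^2+v)\ge\Delta/(\Delta+12)\ge\Delta/13$. ∎

## 3 Runtime of the UMDA on LeadingOnes and BinVal

For these two functions, condition (T) can be read off a single marginal.

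**Theorem 4.** *Let $\mu\ge(3/\alpha)\ln n$ and $\lambda\ge(1+\delta)e\mu$. Then the expected optimisation time of the UMDA with margins on LeadingOnes and on BinVal is $O(n\lambda\log\lambda+n^2)$.*

*Proof.* We apply Lemma 2 with $g=\mathrm{LeadingOnes}$. This choice also suits BinVal, which orders the bitstrings lexicographically.

In the situation of (T), inequality (4) shows that the next rounded model has $r(1)=\dots=r(j)=1$ and $r(j+1)\ge\max\{N/\mu,1/n\}$. By (5), the expected number of offspring with $g>j$ is at least
$$\frac{\lambda}{e\rho}\max\Big\{\frac N\mu,\frac1n\Big\}\ge\max\{\rho^2N,\,b_j\},\qquad\text{where } b_j:=\frac{\lambda}{e\rho n}\ge\frac\mu n .$$
Since $2+\mu/b_j\le2\mu(1+1/b_j)$, we have $\tau_j\le\ln(2\mu)+2/b_j=O(\log\lambda+n/\lambda)$. Summing over $j$ and multiplying by $\lambda$ proves the claim. ∎

## 4 Runtime of the UMDA on OneMax

Let $Y$ be the number of ones in a sample from a rounded model $r$. Its mean is $M=\sum_i r(i)$. We need only two facts about $Y$. First, by (4), $M$ is at least the average fitness of the parents that produced the model. Second, the variance of $Y$ satisfies
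$$v=\sum_i r(i)(1-r(i))\ge(n-M)\min_i r(i).\tag{8}$$
This inequality is used in [5] for large $\mu$, where the minimum is at least $1/4$. Thanks to Lemma 3(a), the trivial bound $1/n$ on the minimum suffices for small $\mu$.

Both theorems below assume $\lambda\ge(1+\delta)13e\mu$, so the factor $\lambda/(e\rho)$ in (5) is at least $13\rho^2\mu$.

### 4.1 Small parent population size

The first bound is of most interest for small $\mu$. It holds for large $\mu$ as well, which we use in Section 4.2.

**Theorem 5.** *Let $\mu\ge(3/\alpha)\ln n$ and $\lambda\ge(1+\delta)13e\mu$. Then, from any initial model, the expected optimisation time of the UMDA with margins on OneMax is $O(\lambda n)$.*

*Proof.* We apply Lemma 2 with $g=\mathrm{OneMax}$. In the situation of (T), the next rounded model has $M\ge j+N/\mu$.

**Step 1: improvements spread.** Lemma 3(b) with $\Delta=N/\mu$ gives $\Pr(Y>j)\ge N/(13\mu)$.

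**Step 2: improvements appear.** Put $w:=(n-j)/(2n)\le1/2$. If $M\ge j+1/2$, then Lemma 3(b) gives $\Pr(Y>j)\ge w/13$. Otherwise $n-M\ge(n-j)/2$, so $v\ge w$ by (8). Since $M\ge j$, Lemma 3(a) then gives $\Pr(Y>j)\ge\kappa(w)\ge w/13$.

**Step 3: summing over the levels.** By (5), condition (T) holds with $b_j:=\mu(n-j)/(2n)$. Substituting $d=n-j$,
$$\sum_{j=0}^{n-1}\tau_j\le\sum_{d=1}^n\Big(\ln\frac{4n}d+\frac{2n}{\mu d}\Big)\le\ln\frac{(4n)^n}{n!}+\frac{2n(1+\ln n)}\mu=O(n),$$
where we used $n!\ge(n/e)^n$ and $\mu=\Omega(\log n)$. So the expected number of generations is $O(n)$. ∎

### 4.2 Large parent population size

**Theorem 6.** *Let $\mu\ge c\sqrt n\ln n$ for a sufficiently large constant $c$, and let $\lambda\ge(1+\delta)13e\mu$. Then the expected optimisation time of the UMDA with margins on OneMax is $O(\lambda\sqrt n)$.*

Put $L:=\lceil800\sqrt n\rceil$, and choose $c$ so that $\mu\ge32L\ln n$. We first show that no marginal becomes small within $L$ generations. This does not depend on the ratio $\lambda/\mu$.

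**Lemma 7.** *If $\mu\ge32L\ln n$, then with probability $1-O(1/n)$ the UMDA on OneMax has $p_t(i)\ge1/4$ for all $i\in[n]$ and all $t<L$.*

*Proof.* Fix a position $i$ and condition on $p_t$. Rank the offspring by their number of ones *outside* position $i$, breaking ties by index, and call the best $\mu$ of them the *rivals*. This choice ignores bit $i$, so the number $B$ of rivals with a one in position $i$ has distribution $\mathrm{Bin}(\mu,p_t(i))$.

Together, the parents have at least as many ones as the rivals. Outside position $i$, they have at most as many. Hence $X_i\ge B$, and so $p_{t+1}(i)\ge B/\mu-1/n$.

Let $\theta:=16\ln n$. By (3) and induction on $t$, for all $t<L$,
$$\mathbb E\big[e^{\theta(1/2-p_t(i))}\big]\le\exp\Big(\frac{t\theta}n+\frac{t\theta^2}{8\mu}\Big)\le e^{o(1)+\ln n}=O(n).$$
Markov's inequality gives $\Pr(p_t(i)<1/4)=O(ne^{-\theta/4})=O(n^{-3})$. A union bound over the $nL$ pairs $(i,t)$ completes the proof. ∎

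*Proof of Theorem 6.* Let $D_t:=n-\sum_i r_t(i)$. Call generation $t$ *successful* if it samples $1^n$ or if $\sqrt{D_{t+1}}\le\sqrt{D_t}-1/800$. In Steps 1 and 2 we condition on a model $p_t$ whose marginals are all at least $1/4$, and show that generation $t$ is successful with probability at least $1-n^{-3}$.

**Step 1: far from the optimum.** Let $D_t\ge32$. By (8), $v\ge D_t/4\ge8$. By Lemma 3(c) and (5), the expected number of offspring with fitness above $n-D_t+\sqrt{D_t}/400$ is at least $\rho^2\mu$. By (2), with probability at least $1-n^{-3}$ all parents exceed this fitness. In that case
$$D_{t+1}\le D_t-\sqrt{D_t}/400\le\big(\sqrt{D_t}-1/800\big)^2 .$$

**Step 2: near the optimum.** Let $D_t<32$. For $x\in[1/4,1]$ we have $\ln x\ge1-1/x\ge-4(1-x)$. Therefore $\prod_i r_t(i)\ge e^{-4D_t}=\Omega(1)$. By (5) and (1), the generation misses $1^n$ with probability at most $e^{-\Omega(\mu)}\le n^{-3}$, as $\mu\ge\sqrt n$.

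**Step 3: the expected time.** The probability that some generation $t<L$ has all marginals at least $1/4$ and is still unsuccessful is at most $Ln^{-3}$. Together with Lemma 7, this shows that the first $L$ generations are all successful with probability $1-O(1/n)$. One of them then samples $1^n$, since otherwise $\sqrt{D_L}\le\sqrt{n/2}-L/800<0$.

If $1^n$ has not been sampled by then, Theorem 5 applied to the model $p_L$ bounds the expected number of further generations by $O(n)$. The expected total is $L+O(1/n)\cdot O(n)=O(\sqrt n)$ generations. ∎

## 5 Conclusion

The three runtime bounds of Dang, Lehre and Nguyen follow from a takeover argument, a moment calculation and an exchange argument. On OneMax, both regimes use the same inequality (8), once with the border $1/n$ and once with the bound $1/4$ that holds when genetic drift is weak. The bound $O(\lambda n)$ now also covers the values of $\mu$ between $\sqrt n$ and $\sqrt n\log n$, which [5] leaves out, and it does so for arbitrarily large $\lambda/\mu$.

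We have not optimised the hidden constants, and they are large. When $\delta$ tends to zero with $n$, the level-based theorems of [3, 7] remain the appropriate tools. Constant ratios $\lambda/\mu\le13e$ on OneMax lie outside both [5] and this paper, and are treated by Witt [20].
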